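\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\noindent\end{trivlist}}

\begin{document}

\title[The order of growth of the dimension in complete simple games]{The order of growth of the dimension and the Boolean dimension in complete simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small \noindent \textbf{Abstract:} The dimension and the Boolean dimension count the weighted games that are needed to write a voting rule as an intersection or as an arbitrary formula in intersections and unions. For complete simple games both are known to be exponential in the worst case. We determine both worst cases up to constant factors. Among all complete simple games with $n$ voters, the maximum dimension is $\Theta(2^n/n^{5/2})$ and the maximum Boolean dimension is $\Theta(2^n/n^{7/2})$. Almost all complete simple games have a Boolean dimension of this order and a dimension within a factor $O(\log n)$ of the maximum.}

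\medskip

\section{Introduction}
\noindent
A simple game specifies which coalitions of $n$ voters can pass a proposal. The easiest rules to write down are the weighted games, which are given by one weight per voter and a quota. Other rules are assembled from several weighted games. The number needed is the dimension if a proposal has to pass in all of them, and the Boolean dimension if they may be connected freely by ``and'' and ``or'', see \cite{faliszewski2009boolean,taylor1999simple}. There are simple games of dimension $\Omega(2^n/n^{3/2})$ \cite{olsen2016construction,zuev1983lower}, and covering codes give the general upper bound $O(2^n/n)$ \cite{olsen2016covering}. In a complete simple game the voters can be ranked by influence, just as in a weighted game, so one may hope that far fewer weighted games suffice. How fast the dimension can grow in this class was asked in \cite{freixas2008dimension} and \cite{gvozdeva2011hierarchical}. O'Dwyer and Slinko \cite{o2017growth} showed that the growth is exponential and raised the corresponding question for the Boolean dimension. Kurz \cite{kurz2020note} constructed complete simple games with two types of voters and dimension $\Omega(2^{n/2}/n^2)$. He also deduced from an estimate of Peled and Simeone \cite{peled1985polynomial} for the number of complete simple games that the Boolean dimension can be exponential. With the usual bound for the number of weighted games, this counting argument gives the worst-case lower bound $\Omega(2^n/n^{7/2})$ for both notions. We are not aware of a published upper bound for the class of all complete simple games that is better than the general one.

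Here we close the gap for both notions. If the number of types of voters is not restricted, then the maximum dimension of a complete simple game with $n$ voters is $\Theta(2^n/n^{5/2})$ (Theorem~\ref{thm_dimension}) and the maximum Boolean dimension is $\Theta(2^n/n^{7/2})$ (Theorem~\ref{thm_boolean}). So completeness lowers the worst-case dimension by a factor of order at least $n$. The counting bound is tight for the Boolean dimension, while for the dimension it is too small by a factor of order $n$. The typical behavior is similar: almost all complete simple games attain the maximum Boolean dimension up to a constant factor and the maximum dimension up to a factor $O(\log n)$. For at most $t$ types of voters, with $t\ge 2$ fixed, we determine the maximum Boolean dimension up to a factor $O(\log^2 n)$.

The lower bound for the dimension is probabilistic. Its core is an additive argument which shows that a halfspace can cut off $O(n)$ of the coalitions with a given sum of voter numbers in only $2^{O(n)}$ ways. For the upper bound on the Boolean dimension, each weighted game has to store $\Omega(n^2)$ bits of information on the given game. This is easier with negative weights, and completeness is what allows us to avoid them.

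Section~\ref{sec_preliminaries} collects the definitions and three known tools. All new results are stated and proved in Section~\ref{sec_results}.

\section{Preliminaries}
\label{sec_preliminaries}

The set of voters is $N=\{1,\dots,n\}$ and its subsets are called \emph{coalitions}. We write $S\triangle T$ for the symmetric difference, $w(S)=\sum_{i\in S}w_i$ for $w\in\mathbb{R}^n$, and $\log$ for the binary logarithm. A property holds for \emph{almost all} games of a class if the proportion of the games on $N$ in that class which have the property tends to $1$ as $n\to\infty$.

\begin{Definition}
  A function $v\colon 2^N\to\{0,1\}$ is \emph{monotone} if $S\subseteq T$ implies $v(S)\le v(T)$. A \emph{simple game} is a non-constant monotone function. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. An inclusion-maximal losing coalition is called \emph{maximal losing}.
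\end{Definition}

\begin{Definition}
  A monotone function $v$ is \emph{ordered} if $v\big((S\backslash\{i\})\cup\{j\}\big)\ge v(S)$ whenever $i\in S$, $j\notin S$, and $i<j$. A simple game is \emph{complete} if it becomes ordered after renumbering the voters. Two voters have the same \emph{type} if interchanging them leaves the game unchanged.
\end{Definition}

Note that our stronger voters have the larger numbers, which is the reverse of the usual convention. We write $S\preceq T$ if $\#(S\cap\{i,\dots,n\})\le\#(T\cap\{i,\dots,n\})$ for all $i\in N$. In this case $T$ arises from $S$ by replacing voters by stronger ones and by adding voters, so that $v(S)\le v(T)$ for every ordered $v$.

\begin{Definition}
  A simple game $v$ is \emph{weighted} if there are $w\in\mathbb{R}^n_{\ge 0}$ and $q>0$ such that the winning coalitions are those with $w(S)\ge q$. We then write $v=[q;w]$. The \emph{intersection} $\wedge$ and the \emph{union} $\vee$ are the pointwise minimum and maximum. The \emph{dimension} of a simple game $v$ is the least number of weighted games with intersection $v$, and the \emph{codimension} is the least number with union $v$.
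\end{Definition}

\begin{Definition}
  A \emph{formula} is an expression built from weighted games with $\wedge$, $\vee$, and arbitrary parentheses. Its \emph{size} is the number of occurrences of weighted games. The \emph{Boolean dimension} of a simple game is the least size of a formula representing it.\footnote{This is \cite[Definition 1]{kurz2016dimension} and the notion described in words in \cite{kurz2020note}. The recursive definition in \cite{kurz2020note}, if read literally, only produces formulas in which each operation has a single weighted game as an operand. We do not impose that restriction.}
\end{Definition}

In intermediate steps we count the two constant functions as weighted games, and we admit empty intersections and unions. This is harmless, since constants can be eliminated from a representation of a simple game without increasing its size. A weighted game on a subset of $N$ is extended to $N$ by zero weights. For a coalition $T$, the \emph{unanimity game} $u_T$ is the weighted game whose winning coalitions are the supersets of $T$. The \emph{dual} of $v$ is given by $v^*(S)=1-v(N\backslash S)$. Dualizing preserves the properties of being ordered and of being weighted, and it interchanges $\wedge$ and $\vee$.

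Next we recall the standard source of many complete simple games, cf.\ \cite{peled1985polynomial}. The \emph{rank} of a coalition is $\rho(S)=\sum_{i\in S}i$. We fix a most frequent rank $r$ and set
$$
  \mathcal{A}=\{S\subseteq N\,:\,\rho(S)=r\}.
$$
The rank of a uniformly random coalition has variance at most $n^3/4$. By Chebyshev's inequality it is within $n^{3/2}$ of its mean with probability at least $3/4$. This range contains at most $3n^{3/2}$ integers, so that
\begin{equation}
  \label{ie_size_A}
  \#\mathcal{A}\ge\frac{2^n}{4n^{3/2}}.
\end{equation}
For $n\ge 3$ we have $\#\mathcal{A}\ge 2$ and hence $0<r<\rho(N)$.

\begin{Definition}
  For $n\ge 3$ and $\mathcal{B}\subseteq\mathcal{A}$ let $v_{\mathcal{B}}$ be the simple game in which $S$ is losing iff $\rho(S)<r$ or $S\in\mathcal{B}$.
\end{Definition}

Adding a voter or replacing a voter by a stronger one strictly increases the rank. Thus, the $v_{\mathcal{B}}$ are $2^{\#\mathcal{A}}$ different complete simple games.

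\begin{Definition}
  A \emph{cap} of a family $\mathcal{F}\subseteq 2^N$ is a subfamily of the form $\{S\in\mathcal{F}\,:\,w(S)<q\}$, where $w\in\mathbb{R}^n$ and $q\in\mathbb{R}$.
\end{Definition}

If $v_{\mathcal{B}}$ is the intersection of $d$ weighted games, then $\mathcal{B}$ is the union of $d$ caps of $\mathcal{A}$.

\begin{Example}
  For $n=7$ we can take $r=14$. Let $\mathcal{B}=\big\{\{1,6,7\},\{2,3,4,5\}\big\}$. For all weights, the two members of $\mathcal{B}$ have the same total weight as the two members $\{2,5,7\}$ and $\{1,3,4,6\}$ of $\mathcal{A}\backslash\mathcal{B}$. So $\mathcal{B}$ is not a cap of $\mathcal{A}$ and $v_{\mathcal{B}}$ is not weighted.
\end{Example}

Our first tool is Chow's theorem. We include its short proof, since we need it for arbitrary families.

\begin{Lemma}
  \label{lemma_chow}
  (cf.\ \cite{chow1961})\\
  A cap $\mathcal{K}$ of a given family $\mathcal{F}$ is determined by $\#\mathcal{K}$ and the numbers $\#\{S\in\mathcal{K}:i\in S\}$, where $i\in N$.
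\end{Lemma}
\begin{Proof}
  Let $\mathcal{K}$ be defined by $w$ and $q$, and let $\mathcal{K}'\subseteq\mathcal{F}$ have the same $n+1$ parameters. Then $\mathcal{K}\backslash\mathcal{K}'$ and $\mathcal{K}'\backslash\mathcal{K}$ have the same cardinality and the same total weight. The members of the first family have weight less than $q$ and those of the second have weight at least $q$. So both are empty.
\end{Proof}

In particular, for $n\ge 3$ there are at most $(2^n+1)^{n+1}\le 2^{2n^2}$ weighted games. A formula of size $d$ has at most $4^d$ possible bracketings and at most $2^d$ choices of operations, and smaller formulas can be padded by repetitions. Hence
\begin{equation}
  \label{ie_formula_count}
  \#\{\text{simple games on $N$ of Boolean dimension at most $d$}\}\le 2^{3n^2d}.
\end{equation}

The second tool is the existence of good asymmetric covering codes, which we state for radius $2$ and after taking complements. The third is the Sauer--Shelah lemma.

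\begin{Lemma}
  \label{lemma_covering}
  (\cite[Theorem 9]{cooper2002asymmetric})\\
  For a set $L$ with $\ell\ge1$ elements there is a family $\mathcal{C}\subseteq 2^L$ of cardinality $O(2^\ell/\ell^2)$ such that every $Y\subseteq L$ contains some $C\in\mathcal{C}$ with $\#(Y\backslash C)\le 2$.
\end{Lemma}

\begin{Lemma}
  \label{lemma_sauer}
  (\cite{sauer1972,shelah1972})\\
  If a family $\mathcal{Z}$ of subsets of a finite set $U$ has more than $\sum_{i<s}\binom{\#U}{i}$ members, then there is a set $D\subseteq U$ with $\#D=s$ and $\{T\cap D\,:\,T\in\mathcal{Z}\}=2^D$.
\end{Lemma}

\section{Results}
\label{sec_results}

We start with the upper bound for the dimension. In \cite{olsen2016covering} one weighted game takes care of all maximal losing coalitions within distance $1$ of a codeword. In a complete simple game one weighted game can handle the addition of two voters, because the winning pairs form a threshold graph in the sense of \cite{chvatal1977aggregation}.

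\begin{Lemma}
  \label{lemma_local}
  Let $v$ be ordered and $X$ be losing. Define $v_X\colon 2^N\to\{0,1\}$ by
  $$
    v_X(S)=0\quad\Longleftrightarrow\quad \#(S\backslash X)\le 2\ \text{ and }\ v(S\cup X)=0.
  $$
  Then $v_X$ is weighted and $v_X\ge v$. As $v$ and $X$ vary, at most $2^{2n+1}$ different functions $v_X$ occur.
\end{Lemma}
\begin{Proof}
  Monotonicity gives $v_X\ge v$. The set $A$ of all $a\notin X$ with $v(X\cup\{a\})=0$ is an initial segment of $N\backslash X$. Call two different voters $a,b\in A$ adjacent if $v(X\cup\{a,b\})=1$.

  We remove the voters of $A$ one by one. In step $j\ge 1$ let $a$ be the smallest and $b$ be the largest remaining voter. If $a=b$ or $a$ is adjacent to $b$, then $b$ is adjacent to all other remaining voters. In this case we remove $b$ and set $w_b=3+2^{-j}$. Otherwise $a$ is adjacent to no remaining voter, and we remove $a$ and set $w_a=3-2^{-j}$. For two different voters $a,b\in A$ the sign of $w_a+w_b-6$ is decided by the one that is removed first. So $w_a+w_b\ge 6$ iff $a$ and $b$ are adjacent. A single voter of $A$ has weight less than $6$, and any three have total weight more than $6$. With weight $0$ on $X$ and weight $6$ outside $X\cup A$ we obtain $v_X=[6;w]$.

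  The weights are determined by $X$ and by the sequence of signs used, which has length $\#A\le n$. There are fewer than $2^{n+1}$ such sequences.
\end{Proof}

\begin{Proposition}
  \label{prop_list}
  For each $n$ there is a list of at most $2^{2n+1}$ weighted games such that every ordered function on $n$ voters is the intersection of $O(2^n/n^{5/2})$ games from the list. The same holds, with another list, for unions instead of intersections.
\end{Proposition}
\begin{Proof}
  The list consists of the games from Lemma~\ref{lemma_local}. Let $v$ be ordered, $L=\{1,\dots,\lfloor n/2\rfloor\}$, $U=N\backslash L$, and let $\mathcal{C}\subseteq 2^L$ be as in Lemma~\ref{lemma_covering}. We call a losing coalition $X$ a \emph{center} if $X\cap L\in\mathcal{C}$ and $X\cup D$ is winning for every $D\subseteq U\backslash X$ with $\#D=3$.

  Let $S$ be maximal losing. Choose $C\in\mathcal{C}$ that arises from $S\cap L$ by deleting at most two voters, and set $X=C\cup(S\cap U)$. If $D\subseteq U\backslash X$ has three elements and $j\in D$, then $S\cup\{j\}$ is winning. Moreover, $S\cup\{j\}\preceq X\cup D$, since the other two voters of $D$ are stronger than the deleted ones. So $X$ is a center, and $v_X(S)=0$. By Lemma~\ref{lemma_local} it follows that $v$ is the intersection of the games $v_X$ over all centers $X$.

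  For fixed $C\in\mathcal{C}$, the sets $X\cap U$ of the centers with $X\cap L=C$ contain no chain of four sets. They therefore form a union of three antichains. By Sperner's theorem the number of centers is at most
  $$
    \#\mathcal{C}\cdot 3\binom{\#U}{\lfloor \#U/2\rfloor}=O\!\left(\frac{2^{\#L}}{n^2}\cdot\frac{2^{\#U}}{\sqrt{n}}\right)=O\!\left(\frac{2^n}{n^{5/2}}\right).
  $$
  The statement on unions follows by dualizing.
\end{Proof}

For the matching lower bound we show that a random family $\mathcal{B}\subseteq\mathcal{A}$ contains only caps of cardinality $O(n)$. Counting the threshold sets of a given cardinality is a classical approach for random subsets of the whole cube, see \cite{zuev1991,zuev1988}. Lemma~\ref{lemma_chow} alone bounds the number of caps with $m$ members by $(m+1)^n$, which loses a factor $\log n$ in the result. To remove this factor we have to understand the small caps of $\mathcal{A}$. We begin with a statement on subset sums.

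\begin{Lemma}
  \label{lemma_sums}
  The following holds for all sufficiently large $n$. Let $1\le h\le n^{1/20}$ be an integer, $M=16h^2$, and $I\subseteq N$ with $\#I\ge n/h$. For all integers $z_1,\dots,z_M\in[6n,7n]$ there is a non-empty set $F\subseteq\{1,\dots,M\}$ such that more than $n^{3/2}$ subsets $J\subseteq I$ satisfy
  $$
    \rho(J)=\sum_{j\in F}z_j\quad\text{and}\quad \#J\le 900h^4.
  $$
\end{Lemma}
\begin{Proof}
  The set $I$ has at least $n^2/(4h^2)$ two-element subsets, and their sums are at most $2n$. So some $s\le 2n$ is the sum of $p\ge n/(8h^2)$ of them. These $p$ pairs are disjoint. Their union $I'$ is contained in $\{1,\dots,s-1\}$ and is invariant under $a\mapsto s-a$. In particular, $s\ge 2p\ge n/(4h^2)$, and $I'$ has density $\delta:=2p/s\ge 1/(8h^2)$ in $\mathbb{Z}/s\mathbb{Z}$.

  For $1\le j\le M$ let $I_j$ be the translate of $I'$ by $z_1+\dots+z_j$ in $\mathbb{Z}/s\mathbb{Z}$. The Cauchy--Schwarz inequality and $M\delta\ge 2$ give
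  $$
    \sum_{j\neq k}\#(I_j\cap I_k)\ge\frac{(M\delta s)^2}{s}-M\delta s\ge\frac{M^2\delta^2s}{2}.
  $$
  Hence there are $j<k$ with $\#(I_j\cap I_k)\ge\delta^2s/2=\delta p\ge n/(64h^4)\ge 3$. Set $F=\{j+1,\dots,k\}$ and $z=z_{j+1}+\dots+z_k$. Since $I'=-I'$ modulo $s$, there are at least three $a\in I'$ for which some $b\in I'$ satisfies $a+b\equiv z\pmod s$. The congruence $2a\equiv z\pmod s$ has at most two solutions, so we can choose $a\neq b$.

  Write $z=a+b+xs$ with an integer $x$. From $6n\le z\le 7nM$, $a+b\le 2n$, and the bounds on $s$ we get $2\le x\le 448h^4$. Let $J$ consist of $a$, $b$, and any $x$ of the at least $p-2$ pairs that contain neither $a$ nor $b$. Then $\rho(J)=z$ and $\#J=2x+2\le 900h^4$. Since $p\ge n^{9/10}/8$ and $2\le x\le 448n^{1/5}$, the number of choices is at least $\binom{p-2}{x}\ge\binom{p-2}{2}>n^{3/2}$ for large $n$.
\end{Proof}

The next lemma says that the members of a small cap nearly agree with a single coalition outside a small set of exceptional voters, and that this holds on many scales at once.

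\begin{Lemma}
  \label{lemma_structure}
  Let $n$ be sufficiently large and $\mathcal{K}$ be a cap of $\mathcal{A}$ with $\#\mathcal{K}\le n^{3/2}$. Then there is a coalition $X$ with the following property. For every integer $1\le h\le n^{1/20}$ there is a set $E_h\subseteq N$ with $\#E_h\le 9n/h$ such that
  $$
    \#\big((S\triangle X)\backslash E_h\big)\le c_1h^6\quad\text{for all }S\in\mathcal{K},
  $$
  where $c_1=28800$.
\end{Lemma}
\begin{Proof}
  Let $\mathcal{K}=\{S\in\mathcal{A}:w(S)<q\}$. Sort the voters by non-decreasing ratio $w_i/i$ and let $X$ be the longest initial segment with $\rho(X)\le r$. Then $X\neq N$ and $0\le r-\rho(X)<n$. Let $\lambda$ be the ratio of the first voter outside $X$. We call $\gamma_i=|w_i-\lambda i|$ the \emph{cost} of voter $i$. Since $w_i-\lambda i$ is non-positive on $X$ and non-negative outside $X$, every $S\in\mathcal{A}$ satisfies
  \begin{equation}
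    \label{eq_cost}
    w(S)=\lambda r+w(X)-\lambda\rho(X)+\gamma(S\triangle X).
  \end{equation}

  Fix $h$, set $M=16h^2$, and let $V$ be one of the two sets $X$ and $N\backslash X$. Let $I$ consist of the $2\lceil n/h\rceil$ cheapest voters of $V$, or of all of $V$ if there are fewer. Set $E^V=I\cup\{i\in V:i\le n/h\}$. For $S\in\mathcal{K}$ we write $P=(S\triangle X)\cap V$ and $Q=(S\triangle X)\backslash V$, and we claim that
  \begin{equation}
    \label{ie_claim}
    \#\left(P\backslash E^V\right)<M\cdot 900h^4.
  \end{equation}
  This implies the lemma with $E_h=E^X\cup E^{N\backslash X}$, since $\#E_h\le 4\lceil n/h\rceil+n/h\le 9n/h$.

  Note that $|\rho(P)-\rho(Q)|=r-\rho(X)<n$. Call a pair $(P',Q')$ with $P'\subseteq V$ and $Q'\subseteq N\backslash V$ \emph{admissible} if
  $$
    \rho(P')-\rho(Q')=\rho(P)-\rho(Q)\quad\text{and}\quad\gamma(P'\cup Q')\le\gamma(P\cup Q).
  $$
  For an admissible pair the coalition $X\triangle(P'\cup Q')$ has rank $r$, and it belongs to $\mathcal{K}$ by (\ref{eq_cost}). So there are at most $n^{3/2}$ admissible pairs.

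  Suppose that (\ref{ie_claim}) fails. Then $I\neq V$, so that $\#I\ge 2n/h$. Choose disjoint sets $P_1,\dots,P_M\subseteq P\backslash E^V$ with $900h^4$ voters each. All these voters exceed $n/h$, so that $\rho(P_j)\ge 900n$. One of the following two cases occurs.

  \emph{Case 1: $\#(I\backslash P)\ge n/h$.} For $j=1,\dots,M$ in turn we form a set $Q_j$ by collecting unused voters of $Q$ until $z_j:=\rho(P_j)-\rho(Q_j)$ is at most $7n$. Each voter lowers this difference by at most $n$, so it stays above $6n$. We never run out of voters, since the used ones always have total rank at most $\rho(P)-6n<\rho(Q)$. Apply Lemma~\ref{lemma_sums} to $I\backslash P$ and $z_1,\dots,z_M$. For the resulting set $F$ and each of the more than $n^{3/2}$ sets $J$ put
  $$
    P'=\Big(P\,\backslash\bigcup_{j\in F}P_j\Big)\cup J\quad\text{and}\quad Q'=Q\,\backslash\bigcup_{j\in F}Q_j.
  $$
  The difference of the ranks is unchanged. We have added at most $900h^4$ voters of $I$ and removed at least $900h^4$ voters of $V\backslash I$, so the cost has not increased. This gives more than $n^{3/2}$ admissible pairs, a contradiction.

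  \emph{Case 2: $\#(I\cap P)\ge n/h$.} Since $\rho(Q)>\rho(P)-n\ge 7Mn$, we can greedily choose disjoint sets $Q_1,\dots,Q_M\subseteq Q$ with $z_j:=\rho(Q_j)\in[6n,7n]$. Apply Lemma~\ref{lemma_sums} to $I\cap P$ and these numbers. For each of the resulting sets $J$ the pair $P'=P\backslash J$, $Q'=Q\backslash\bigcup_{j\in F}Q_j$ is admissible, because all costs are non-negative. Again there are more than $n^{3/2}$ admissible pairs, a contradiction.
\end{Proof}

\begin{Proposition}
  \label{prop_caps}
  There is an absolute constant $c$ such that, for sufficiently large $n$ and $n\le m\le n^{3/2}$, the family $\mathcal{A}$ has at most $(cm/n)^n$ caps with exactly $m$ members.
\end{Proposition}
\begin{Proof}
  Set $\kappa=m/n\ge 1$. For a cap $\mathcal{K}$ with $m$ members choose $X$ as in Lemma~\ref{lemma_structure} and let $d_i=\#\{S\in\mathcal{K}:i\in S\triangle X\}$. Voter $i$ lies in $m-d_i$ members of $\mathcal{K}$ if $i\in X$, and in $d_i$ members otherwise. So, by Lemma~\ref{lemma_chow}, the cap is determined by $X$ and $(d_1,\dots,d_n)$.

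  Let $e_i$ be the least non-negative integer with $d_i\le 2^{20e_i}\kappa$. For an integer $j\ge 0$ and $h=2^j$ we have $e_i>j$ iff $d_i>h^{20}\kappa$. If $h>n^{1/20}$, this holds for no voter, since $d_i\le m=n\kappa$. Otherwise Lemma~\ref{lemma_structure} gives $\sum_{i\notin E_h}d_i\le c_1h^6m$, so that
  $$
    \#\{i\in N:e_i>j\}\le\frac{9n}{h}+\frac{c_1h^6m}{h^{20}\kappa}\le\frac{(9+c_1)n}{2^j}.
  $$
  Summing over $j$ yields $\sum_i e_i\le c_2n$ with $c_2=2(9+c_1)$. Thus, there are at most $\binom{c_2n+n}{n}\le 2^{(c_2+1)n}$ possibilities for $(e_1,\dots,e_n)$. Each of them leaves at most $\prod_i\left(2^{20e_i}\kappa+1\right)\le(2\kappa)^n2^{20c_2n}$ possibilities for $(d_1,\dots,d_n)$. Together with the $2^n$ possibilities for $X$ this proves the statement with $c=2^{21c_2+3}$.
\end{Proof}

\begin{Theorem}
  \label{thm_dimension}
  The maximum dimension of a complete simple game with $n$ voters is $\Theta(2^n/n^{5/2})$. The same is true for the maximum codimension.
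\end{Theorem}
\begin{Proof}
  By duality it suffices to consider the dimension. The upper bound is given by Proposition~\ref{prop_list}.

  For the lower bound fix a positive integer $\kappa$ with $c\kappa 2^{-\kappa}\le 1/2$, where $c$ is the constant from Proposition~\ref{prop_caps}. Let $n$ be large and choose $\mathcal{B}\subseteq\mathcal{A}$ uniformly at random. The probability that $\mathcal{B}$ contains a cap of $\mathcal{A}$ with exactly $\kappa n$ members is at most $(c\kappa)^n2^{-\kappa n}\le 2^{-n}$. With probability at least $1/2$ we have $\#\mathcal{B}\ge\#\mathcal{A}/2$. So we can fix a family $\mathcal{B}$ with $\#\mathcal{B}\ge\#\mathcal{A}/2$ that contains no such cap.

  Every larger cap contains a cap with exactly $\kappa n$ members. Indeed, after a small perturbation of the weights all coalitions have different weights, while the members of the cap are still the lightest coalitions of $\mathcal{A}$, and then we can adjust the quota. Hence all caps of $\mathcal{A}$ contained in $\mathcal{B}$ have fewer than $\kappa n$ members. If $v_{\mathcal{B}}$ has dimension $d$, then $\mathcal{B}$ is the union of $d$ such caps. With (\ref{ie_size_A}) we conclude
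  $$
    d\ge\frac{\#\mathcal{B}}{\kappa n}\ge\frac{2^n}{8\kappa n^{5/2}}.
  $$
\end{Proof}

Up to a logarithmic factor, the worst case is also the typical one.

\begin{Proposition}
  \label{prop_typical}
  Almost all complete simple games with $n$ voters have a dimension of at least $2^n/(100\,n^{5/2}\log n)$.
\end{Proposition}
\begin{Proof}
  Let $d$ be the integer part of the stated bound, and let $v=v_1\wedge\dots\wedge v_d$ with weighted games $v_j$, repetitions being allowed. Let $\mathcal{K}_j$ consist of the coalitions that are losing in $v_j$ and winning in $v_1,\dots,v_{j-1}$, and set $m_j=\#\mathcal{K}_j$. The families $\mathcal{K}_j$ determine $v$, and $\sum_j m_j\le 2^n$.

  Since $\mathcal{K}_j$ is a cap of $2^N\backslash(\mathcal{K}_1\cup\dots\cup\mathcal{K}_{j-1})$, Lemma~\ref{lemma_chow} leaves at most $(m_j+1)^n$ possibilities for it once $m_j$ and the earlier families are known. By the inequality of arithmetic and geometric means, the number of possible games $v$ is at most
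  $$
    (2^n+1)^d\left(1+2^n/d\right)^{nd}\le 2^{4nd\log n}\le 2^{\#\mathcal{A}/2}
  $$
  for large $n$, where we have used $1+2^n/d\le n^3$ and (\ref{ie_size_A}). There are at least $2^{\#\mathcal{A}}$ complete simple games.
\end{Proof}

We now turn to the Boolean dimension. As in Lupanov's method of circuit synthesis, see e.g.\ \cite{wegener1987}, we split the voters into two groups and collect the coalitions of one group that require the same game on the other group. The resulting families are sparse. The next lemma lists $s$ of their members with only four weighted games, provided that the cardinality of the coalition is known. Storing a table in large weights is familiar from threshold circuits \cite{lupanov1973}, and avoiding negations on coalitions of a fixed cardinality is the idea behind Berkowitz's slice functions, see \cite{wegener1987}.

\begin{Lemma}
  \label{lemma_sparse}
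  Let $\mathcal{Z}$ be a family of $k$-element subsets of $U\subseteq N$ and $s\ge 1$ be an integer. There is a formula $\varphi$ on $U$ of size at most
  $$
    \frac{4\,\#\mathcal{Z}}{s}+\sum_{i<s}\binom{\#U}{i}
  $$
  such that a $k$-element set $T\subseteq U$ satisfies $\varphi(T)=1$ iff $T\in\mathcal{Z}$.
\end{Lemma}
\begin{Proof}
  We use induction on $\#\mathcal{Z}$. If $\#\mathcal{Z}\le\sum_{i<s}\binom{\#U}{i}$, we take the union of the unanimity games $u_T$ with $T\in\mathcal{Z}$. Otherwise Lemma~\ref{lemma_sauer} gives a set $D$ of $s$ voters and, for each $a\in D$, a coalition $T_a\in\mathcal{Z}$ with $T_a\cap D=\{a\}$. The map $\beta(T)=\sum_{i\in T}2^i$ is injective. Hence $T$ is one of the $s$ coalitions $T_a$ iff
  $$
    \#(T\cap D)=1\quad\text{and}\quad\beta(T)-\sum_{a\in T\cap D}\beta(T_a)=0.
  $$
  These two equations amount to four inequalities of the form $w(T)\ge q$ with real weights. On $k$-element sets such an inequality does not change if we add a number $C$ to all weights and $Ck$ to the quota. For large $C$ all weights become non-negative. So there is an intersection of four weighted games whose winning $k$-element sets are exactly the $T_a$. We take its union with a formula for the remaining $\#\mathcal{Z}-s$ members.
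\end{Proof}

We have no control over the values of $\varphi$ on sets with more than $k$ elements. Completeness repairs this: a game on the weak voters can be rounded up to a much simpler game, and one additional strong voter outweighs the entire rounding error.

\begin{Lemma}
  \label{lemma_rounding}
  Let $v$ be ordered, $2\le\ell<n$ be even, $L=\{1,\dots,\ell\}$, and $U=N\backslash L$. For each $T\subseteq U$ there is a formula $\eta_T$ on $L$ of size at most $\ell\, 3^{\ell/2}$ such that, for all $Y\subseteq L$,
  \begin{itemize}
    \item[(1)] $\eta_T(Y)\ge v(T\cup Y)$; and
    \item[(2)] $\eta_T(Y)\le v(T\cup\{j\}\cup Y)$ for all $j\in U\backslash T$.
  \end{itemize}
\end{Lemma}
\begin{Proof}
  Split $L$ into the pairs $L_i=\{2i-1,2i\}$. Let $Y^+$ arise from $Y$ by replacing $2i-1$ by $2i$ whenever $Y\cap L_i=\{2i-1\}$, and set $\eta_T(Y)=v(T\cup Y^+)$. We have $T\cup Y\preceq T\cup Y^+$, which gives (1). A final segment $\{i,\dots,n\}$ with $i\le\ell$ splits at most one pair, so it contains at most one more voter of $Y^+$ than of $Y$. It also contains $j$. Since the other final segments do not meet $L$, we get $T\cup Y^+\preceq T\cup\{j\}\cup Y$, which gives (2).

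  The value $\eta_T(Y)$ is a non-decreasing function of the vector $\big(\#(Y\cap L_i)\big)_i\in\{0,1,2\}^{\ell/2}$. For each of the at most $3^{\ell/2}$ vectors $y$ with value $1$ we form the intersection of the $\ell/2$ weighted games given by $\#(Y\cap L_i)\ge y_i$. The union of these intersections is $\eta_T$.
\end{Proof}

\begin{Theorem}
  \label{thm_boolean}
  The maximum Boolean dimension of a complete simple game with $n$ voters is $\Theta(2^n/n^{7/2})$. Almost all complete simple games have a Boolean dimension of this order.
\end{Theorem}
\begin{Proof}
  The lower bound is the counting argument from \cite{faliszewski2009boolean,kurz2020note}. By (\ref{ie_formula_count}), at most $2^{\#\mathcal{A}/2}$ of the at least $2^{\#\mathcal{A}}$ complete simple games have a Boolean dimension of at most $\#\mathcal{A}/(6n^2)$. By (\ref{ie_size_A}), this quotient is at least $2^n/(24n^{7/2})$.

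  For the upper bound let $n$ be large and $v$ be an ordered simple game. Set $\ell=2\lfloor n/20\rfloor$, $L=\{1,\dots,\ell\}$, and $U=N\backslash L$. Let $\mathcal{G}$ be the list for unions from Proposition~\ref{prop_list} on the voters of $L$, so that $\#\mathcal{G}\le 2^{n/5+1}$. For each $T\subseteq U$ the function $Y\mapsto v(T\cup Y)$ on $2^L$ is ordered. Hence it is the union of a set $\mathcal{G}_T\subseteq\mathcal{G}$ of $O(2^\ell/n^{5/2})$ games. For $g\in\mathcal{G}$ and $0\le k\le\#U$ let
  $$
    \mathcal{Z}_{k,g}=\{T\subseteq U\,:\,\#T=k,\ g\in\mathcal{G}_T\}.
  $$
  Then $\sum_{k,g}\#\mathcal{Z}_{k,g}=\sum_T\#\mathcal{G}_T=O(2^n/n^{5/2})$. Let $\varphi_{k,g}$ be the formula from Lemma~\ref{lemma_sparse} for $\mathcal{Z}_{k,g}$ and $s=\lfloor\#U/10\rfloor$. Using Lemma~\ref{lemma_rounding} we define
  $$
    \psi_k=\bigvee_{g\in\mathcal{G}}\left(\varphi_{k,g}\wedge g\right)\quad\text{and}\quad
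    \mu_k=\bigvee_{R\subseteq U,\ \#R=k}\left(u_R\wedge\eta_R\right),
  $$
  and we claim that
  \begin{equation}
    \label{eq_representation}
    v=\bigvee_{k=0}^{\#U}\left(\psi_k\wedge\mu_k\right).
  \end{equation}
  To see this, let $S=T\cup Y$ with $T\subseteq U$ and $Y\subseteq L$.
  \begin{itemize}
    \item If $k>\#T$, then $\mu_k(S)=0$.
    \item If $k=\#T$, then $\psi_k(S)=\bigvee_{g\in\mathcal{G}_T}g(Y)=v(S)$, and $\mu_k(S)=\eta_T(Y)\ge v(S)$ by Lemma~\ref{lemma_rounding}(1).
    \item If $k<\#T$ and $\mu_k(S)=1$, then $\eta_R(Y)=1$ for a proper subset $R$ of $T$. Lemma~\ref{lemma_rounding}(2), applied with some $j\in T\backslash R$, and monotonicity give $v(S)=1$.
  \end{itemize}
  So the term with $k=\#T$ has the value $v(S)$ and no other term has a larger value, which proves (\ref{eq_representation}).

  The formulas $\mu_k$ have total size at most $2^{n-\ell}\left(1+\ell\, 3^{\ell/2}\right)=O\!\left(n2^n(3/4)^{n/20}\right)$. Since the binary entropy of $1/10$ is less than $1/2$, we have $\sum_{i<s}\binom{\#U}{i}\le 2^{n/2}$. Thus, the formulas $\psi_k$ have total size at most
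  $$
    \frac{4}{s}\sum_{k,g}\#\mathcal{Z}_{k,g}+(n+1)\,2^{n/5+1}\left(2^{n/2}+1\right)=O\!\left(\frac{2^n}{n^{7/2}}\right).
  $$
  Hence the formula (\ref{eq_representation}) has size $O(2^n/n^{7/2})$.
\end{Proof}

Finally, we consider a bounded number of types. Here, as pointed out at the end of \cite{kurz2020note}, counting is hampered by the fact that the weighted games of a representation need not respect the types. For the Boolean dimension this obstacle can be overcome, up to logarithmic factors, by letting the voters act in blocs.

\begin{Proposition}
  \label{prop_types}
  For fixed $t\ge 2$, the maximum Boolean dimension of a complete simple game with $n$ voters of at most $t$ types is $\Omega(n^{t-1}/\log^2n)$ and $O(n^{t-1})$.
\end{Proposition}
\begin{Proof}
  Describe a coalition by the vector of its numbers of voters of each type. A minimal winning vector is determined by all but one of its entries, so there are at most $(n+1)^{t-1}$ of them. The condition that a coalition is entrywise at least a given vector is an intersection of at most $t$ weighted games. Taking the union gives the upper bound, as in \cite[Lemma 3.4]{kurz2020note}.

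  For the lower bound let $n$ be large and $p=\lfloor\log(n/t)\rfloor$. Split $N$ into classes $N_1,\dots,N_t$ with at least $2^p$ voters each, and let $m_j=\#(S\cap N_j)$. Among the vectors $m\in\{0,\dots,2^p-1\}^t$ at least $2^{p(t-1)}/t^2$ share the same value $r'$ of $\sum_j jm_j$. For any set of these vectors, declare $S$ to be losing iff $\sum_j jm_j<r'$ or its vector belongs to the set. This gives $2^{\Omega(n^{t-1})}$ complete simple games with at most $t$ types.

  In each class merge disjoint blocs of $1,2,4,\dots,2^{p-1}$ voters into single voters, and let the other voters always vote no. Weighted games remain weighted, so the Boolean dimension does not increase. Every vector in $\{0,\dots,2^p-1\}^t$ is realized by a union of blocs, so the resulting games on $tp$ voters are still different. If all of them have Boolean dimension at most $d$, then (\ref{ie_formula_count}) gives $3(tp)^2d=\Omega(n^{t-1})$.
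\end{Proof}

In particular, the upper bound $\lfloor\frac{2}{3}(n+3)\rfloor$ of \cite[Corollary 3.5]{kurz2020note} for two types of voters is optimal up to a factor $O(\log^2 n)$. We do not know whether the logarithmic factors in Propositions~\ref{prop_typical} and~\ref{prop_types} are necessary. We have made no attempt to optimize the constants, and the games attaining the lower bound in Theorem~\ref{thm_dimension} are obtained by a random choice. An explicit sequence of complete simple games of dimension $\Omega(2^n/n^{5/2})$ remains to be found.

\end{document}
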